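# WHICH PARETO SETS HAVE THE FIXED POINT PROPERTY?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the maximization of $n$ continuous concave functions, one of them strictly quasi-concave, on a compact convex subset of $\mathbb R^m$. Contrary to a published claim, the Pareto-optimal set can fail to have the fixed point property. It can also have this property without being compact. We determine for which $m$ and $n$ the property has a Borel criterion. For $n=3$ it holds exactly when three value functions of one real variable have the intermediate value property. For $m=2$ it holds exactly when the Pareto-optimal set contains the closure of every open disc that it contains. For $m\ge3$ and $n\ge4$ the problems with the fixed point property form a $\mathbf\Pi^1_2$-complete set, which is therefore not Borel, analytic or coanalytic.

*Mathematics Subject Classification:* 90C29, 54H25, 03E15.

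*Keywords:* multi-objective optimization, fixed point, Darboux function, projective set.

## 1. INTRODUCTION

Our plan is to translate the fixed point property of a Pareto set into a statement about paths of optimal solutions. With few objectives or few variables, convexity confines these paths and we obtain explicit criteria. In all other cases the paths can encode any $\mathbf\Pi^1_2$ set.

Throughout, a *problem* is a pair $(X,F)$ in which $X\subset\mathbb R^m$ is nonempty, compact and convex, and $F=(f_1,\dots,f_n):X\to\mathbb R^n$, $n\ge2$, is to be maximized. All the $f_i$ are continuous and concave, and at least one is strictly quasi-concave. We study two sets.

(a) A point $x'\in X$ *dominates* $x\in X$ if $f_i(x')\ge f_i(x)$ for all $i$ and $F(x')\ne F(x)$. The undominated points form the *Pareto-optimal set* $P=Max(X,F)$.

(b) Its image $E=F(P)$ is the *Pareto front*.

Peleg [13] proved that the efficient set of a closed convex set is contractible, and that it is a retract of a compact convex set whenever it is compact. So compact fronts have the fixed point property. Contractibility was extended in [2], [7] and [10]. Conditions under which $P$ is a simplex are given in [6]. On the other hand, it has been known since Arrow, Barankin and Blackwell [1] that a front need not be closed.

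Slavov [14, Theorems 1 and 3] states that, under our assumptions, $P$ is a retract of $X$ and has the fixed point property. Both statements are false. Take
$$X=[0,1]\times[1,2],\qquad F(u,z)=(u,\ -u^2/z,\ -u^2-z^2).$$
If $F(u',z')\ge F(u,z)$, then $u'\ge u$, $z'\le z$ and $u'^2/z'\le u^2/z$. It follows that
$$P=\big((0,1]\times[1,2]\big)\cup\{(0,1)\}.$$
This set is not closed, and by Lemma 3 below it lacks the fixed point property. The step that fails is the lower semicontinuity asserted in [14, Lemma 5].

Compactness is not the right replacement, because a non-compact $P$ can have the fixed point property (see the example after Lemma 5). We therefore ask what the right condition is and how complicated it has to be. We know of no earlier treatment of this question. Our aims are to:

(1) characterize the fixed point property for three objectives and any number of variables;

(2) characterize it for two variables and any number of objectives;

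(3) prove that it is a Borel condition if $m\le2$ or $n\le3$, and is $\mathbf\Pi^1_2$-complete otherwise.

Closed rays as obstructions to the fixed point property go back to Klee [9]; see also [5] and [12]. Non-compact spaces with the property appear in Connell [4]. The closest precedent for (3) known to us is the theorem of Ajtai and Becker that path-connectedness of compact subsets of $\mathbb R^3$ is $\mathbf\Pi^1_2$-complete [8, Section 37].

## 2. GENERAL DEFINITIONS AND NOTIONS

The relations $\ge$ and $>$ between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. As in [14], we put
$$f=f_1+\dots+f_n,\qquad \rho(x)=\{x'\in X: F(x')\ge F(x)\}.$$
A maximizer of $f$ on $\rho(x)$ lies in $P$, so every point of $F(X)$ lies below a point of $E$. The set $K=F(X)-\mathbb R^n_+$ is closed and convex, and $E$ is its set of maximal elements.

(a) A function $g$ is *strictly quasi-concave* if $g(tx+(1-t)x')>\min(g(x),g(x'))$ whenever $x\ne x'$ and $0<t<1$.

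(b) A space has the *fixed point property* if each of its continuous self-maps has a fixed point.

(c) The *limit set* of a bounded continuous path $\gamma:[0,\infty)\to\mathbb R^d$ consists of the limits of sequences $\gamma(t_l)$ with $t_l\to\infty$. It is nonempty, compact and connected. A path in a bounded set $Y$ is *escaping* if its limit set misses $Y$. The existence of such a path is a topological property of $Y$.

(d) A function $v:\mathbb R\to\mathbb R$ is *Darboux* if it has the intermediate value property on every interval. For upper semicontinuous $v$ this is equivalent to
$$\limsup_{\xi\uparrow\xi_0}v(\xi)=\limsup_{\xi\downarrow\xi_0}v(\xi)=v(\xi_0)\quad\text{for all }\xi_0,\tag{1}$$
a special case of Young's criterion [16]. Indeed, $v$ skips values if (1) fails. If (1) holds and $v(\xi_1)<q<v(\xi_2)$, then $v=q$ at the first point of $\{v\ge q\}$ on the way from $\xi_1$ to $\xi_2$.

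(e) A subset of a standard Borel space is $\mathbf\Pi^1_2$ if it has the form $\{c:\forall a\,\exists b\ (c,a,b)\in B\}$, where $a,b$ range over Polish spaces and $B$ is Borel. It is $\mathbf\Pi^1_2$-*complete* if, in addition, every $\mathbf\Pi^1_2$ subset of $2^{\mathbb N}$ is its preimage under a Borel map. A complete set is not Borel, analytic or coanalytic [8, Section 37].

We identify a problem with the graph of $F$, and let $\mathcal M(m,n)$ be the space of problems with the Hausdorff metric. It is a Borel subset of the $\sigma$-compact Polish space of nonempty compact subsets of $\mathbb R^{m+n}$. Indeed, convexity of the projection to $\mathbb R^m$ is a closed condition. Failure to be a graph, failure of concavity, and failure of strict quasi-concavity in a given coordinate are each witnessed by at most three points and one scalar. Each of them defines a projection of a $\sigma$-compact set.

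We shall also use the sets
$$D_l=\{x\in\mathbb R^m:\operatorname{dist}(x,X)\ge 1/l\}\ \cup\ \{x\in X: \max_{\rho(x)}f\ge f(x)+1/l\}.\tag{2}$$
They increase with $l$ and their union is $\mathbb R^m\setminus P$. The relation $x\in D_l$ is closed in $\mathcal M(m,n)\times\mathbb R^m$.

## 3. MAIN RESULTS

We start with $n=3$. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$ and each $\xi\in\mathbb R$, define:

(a) $\omega_k(\xi)=\max_{x\in X}\min(f_i(x)-\xi,\ f_j(x))$;

(b) $v_k(\xi)$, the maximum of $f_k$ over the set of maximizers in (a).

Thus $v_k$ is the best value of one objective after a compromise between the other two has been fixed.

**Theorem 1.** *Let $(X,F)$ be a problem with $n=3$. Then $P$ and $E$ have the fixed point property if and only if $v_1,v_2,v_3$ are Darboux. They are compact if and only if $v_1,v_2,v_3$ are continuous.*

We need four lemmas. The first three do not restrict $n$. Lemma 1 is [14, Theorem 2], whose proof there uses compactness of $P$.

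**Lemma 1.** *The map $F:P\to E$ is a homeomorphism.*

*Proof.* If $x\in P$ and $x'\in\rho(x)\setminus\{x\}$, then $(x+x')/2$ dominates $x$. Hence $\rho(x)=\{x\}$, and $F$ is injective on $P$. If $F(x_l)\to F(x)$ with $x\in P$, every cluster point of $(x_l)$ in $X$ belongs to $\rho(x)$. So $x_l\to x$. ∎

**Lemma 2** (Browder [3]). *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $G:[\alpha,\beta]\times C\to C$ be continuous. Then $\{(t,y):G(t,y)=y\}$ has a connected subset that meets both $\{\alpha\}\times C$ and $\{\beta\}\times C$.*

**Lemma 3.** *The sets $P$ and $E$ have the fixed point property if and only if they contain no escaping path.*

*Proof.* By Lemma 1 it suffices to treat $E$.

Let $\gamma$ be escaping. Cover $E$ by relatively open sets $O$ with numbers $t_O>0$ such that $\gamma(t)\notin O$ for $t\ge t_O$. Averaging the $t_O$ with a partition of unity gives a continuous $\sigma:E\to(0,\infty)$ with $\sigma(\gamma(t))>t$ for all $t$. Then $\gamma\circ\sigma$ has no fixed point.

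For the converse we use the Nash bargaining solution [11]. If $d$ lies strictly below some point of $F(X)$, let $\nu(d)$ maximize $\prod_i\max(y_i-d_i,0)$ over $y\in F(X)$. The maximizer is unique, by concavity of $F$ and strict concavity of the logarithm. So $\nu$ is continuous. Also $\nu(d)\in E$ and $\nu(d)>d$.

Let $g:E\to E$ be continuous and without fixed points. Put $C=\operatorname{conv}F(X)\subset K$ and
$$\Psi(t,y)=\nu(y-\mathbf 1/t),\qquad W=\{(t,y)\in[1,\infty)\times C: g(\Psi(t,y))=y\}.$$
For each integer $l\ge1$, cover $[l,l+1]\times C$ by finitely many relatively open balls of $[1,\infty)\times C$. Choose them with centres in $[l,l+1]\times C$, with radii less than $1$, and so that $\Psi$ oscillates by less than $1/l$ on each.

The balls that meet $W$ have a locally finite intersection graph. Only finitely many of them meet $\{1\}\times C$, so by Lemma 2 the graph has an infinite component. König's lemma gives distinct balls $O_1,O_2,\dots$, each meeting $W$ and the next ball. Choose a point in each $O_l\cap O_{l+1}$ and join consecutive points by segments. Let $\gamma$ be the image of this path under $\Psi$.

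Suppose that $e\in E$ lies in the limit set of $\gamma$. Then there are $(t_l,y_l)\in W$ with $t_l\to\infty$ and $e_l=\Psi(t_l,y_l)\to e$. We have $e_l>y_l-\mathbf 1/t_l=g(e_l)-\mathbf 1/t_l$, so $e\ge g(e)$. Since $g(e)\in E$, this gives $e=g(e)$, a contradiction. Hence $\gamma$ is escaping. ∎

Return to $n=3$. For a given $(i,j,k)$ put $H_k=\{(\xi,\zeta):\zeta\le\omega_k(\xi)\}$, and on $H_k$ define
$$V_k(\xi,\zeta)=\max\{f_k(x): x\in X,\ f_i(x)\ge\xi+\zeta,\ f_j(x)\ge\zeta\}.$$
The function $\omega_k$ is continuous. The set $H_k$ is the image of $K$ under $y\mapsto(y_i-y_j,y_j)$, so it is convex. The function $V_k$ is concave, upper semicontinuous and nonincreasing in $\zeta$. Since $v_k(\xi)=V_k(\xi,\omega_k(\xi))$, the function $v_k$ is upper semicontinuous too. Every $y\in K$ satisfies
$$y_k\le V_k(y_i-y_j,\,y_j),\tag{3}$$
and $y\in E$ exactly when equality holds for all three $k$.

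**Lemma 4.** *(a) If $y\in\overline E\setminus E$, then for some $k$, with $\xi_0=y_i-y_j$, we have $y_j=\omega_k(\xi_0)$ and $y_k<v_k(\xi_0)$.*

*(b) Let $v_k$ be discontinuous at $\xi_0$. If $y\in K$ satisfies $y_i\ge\xi_0+\omega_k(\xi_0)$, $y_j\ge\omega_k(\xi_0)$ and $y_k<v_k(\xi_0)$, then $y\notin E$.*

*Proof.* (a) For some $k$, inequality (3) is strict at $y$. It is an equality on $E$, so $V_k$ is discontinuous at $(\xi_0,y_j)$. By concavity this point lies on the boundary of $H_k$.

(b) The point $c=(\xi_0+\omega_k(\xi_0),\omega_k(\xi_0))$ lies on the boundary of the projection $K'$ of $K$ to the $(y_i,y_j)$-plane. If $(y_i,y_j)\ne c$, then $c$ is the midpoint of an axis-parallel segment in $K'$. A supporting line at $c$ contains this segment, so the segment lies in $\partial K'$. Then $v_k$ is concave near $\xi_0$, hence continuous there. Therefore $(y_i,y_j)=c$, and (3) is strict. ∎

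*Proof of Theorem 1.* **Compactness.** Suppose that $y^l\in E$ and $y^l\to y\notin E$. Take $k,\xi_0$ from Lemma 4(a). Then $v_k(y^l_i-y^l_j)\le y^l_k\to y_k<v_k(\xi_0)$, so $v_k$ is discontinuous.

Conversely, let $\xi_l\to\xi_0$ and $v_k(\xi_l)\le q<v_k(\xi_0)$. Choose $y^l\in E$ with $y^l_i\ge\xi_l+\omega_k(\xi_l)$ and $y^l_j\ge\omega_k(\xi_l)$. Then $y^l_k\le q$. By Lemma 4(b), no cluster point of $(y^l)$ lies in $E$.

**Necessity of the Darboux property.** Suppose that (1) fails for $v_k$, say $v_k<q<v_k(\xi_0)$ on $(\xi_0,\xi_1]$. The other side is treated in the same way. The set $\{V_k<q\}$ is relatively open in $H_k$. So there is a continuous function $\zeta(\xi)<\omega_k(\xi)$ on $(\xi_0,\xi_1]$ with $V_k(\xi,\zeta(\xi))<q$ and with $\zeta(\xi)\to\omega_k(\xi_0)$ as $\xi\downarrow\xi_0$. Define $d(\xi)\in\mathbb R^3$ by
$$d_i=\xi+\zeta(\xi),\qquad d_j=\zeta(\xi),\qquad d_k=\min_X f_k-1.$$
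The path $\nu(d(\xi))$ lies in $E$, and its $k$th coordinate is less than $q$. By Lemma 4(b) it escapes as $\xi\downarrow\xi_0$. Now apply Lemma 3.

**Sufficiency.** Let all the $v_k$ be Darboux, and suppose that $\gamma$ is an escaping path in $E$. Choose a point $y$ of its limit set with the largest coordinate sum, and take $k,\xi_0$ from Lemma 4(a). Write
$$\zeta_0=\omega_k(\xi_0),\quad q=v_k(\xi_0),\quad \xi(t)=\gamma_i(t)-\gamma_j(t),\quad \zeta(t)=\gamma_j(t).$$
Raising $y_k$ to $q$ gives a point outside the limit set. Since $\gamma_k(t)=V_k(\xi(t),\zeta(t))$, there are $r>0$ and $t_0$ such that, for $t\ge t_0$, the point $(\xi(t),\zeta(t))$ avoids
$$B=\{(\xi,\zeta)\in H_k:\ |\xi-\xi_0|\le r,\ \ \zeta\ge\zeta_0-r,\ \ V_k(\xi,\zeta)\ge q-r\}.$$

By (1), there are $\xi'<\xi_0<\xi''$, within $r$ of $\xi_0$ and as close to it as we wish, with $v_k(\xi'),v_k(\xi'')\ge q-r$. Consider
$$\{(\xi,\zeta)\in H_k:\ \xi'<\xi<\xi'',\ \zeta>\zeta_0-r\}.$$
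Its relative boundary in $H_k$ lies in $B$. On the vertical sides this follows from monotonicity in $\zeta$. On the bottom side it follows from $(\xi+\zeta_0-r,\zeta_0-r)\le(\xi_0+\zeta_0,\zeta_0)$.

The path visits this relative neighbourhood of $(\xi_0,\zeta_0)$ after $t_0$, so it lies in it for all $t\ge t_0$. Letting $\xi',\xi''\to\xi_0$, we get $\xi(t)=\xi_0$ and $\zeta(t)>\zeta_0-r$ for $t\ge t_0$. Such points belong to $B$, a contradiction. Lemma 3 completes the proof. ∎

For two variables the criterion can be read from $P$ itself.

**Theorem 2.** *Let $(X,F)$ be a problem with $m=2$. Then $P$ and $E$ have the fixed point property if and only if $P$ contains the closure of every open disc that it contains. It suffices to test discs with rational centres.*

*Proof.* If an open disc in $P$ has a boundary point outside $P$, the radius to that point is an escaping path.

Conversely, let $\gamma$ be an escaping path in $P$, with limit set $L$. Let $x$ maximize $f$ on $L$, and let $y$ dominate $x$. After moving $y$ towards $x$, we may assume that each objective is either constant or strictly increasing on $[x,y]$. Let $I$ index the constant ones. At least one index is not in $I$.

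By a similarity, take $x=(0,0)$ and $y=(0,2)$, and put $b=(0,1)$. Since $f(b)>f(x)$, we have $b\notin L$. By concavity, $y$ dominates every feasible point of $\ell=\{0\}\times(-\infty,2)$, so $\ell$ misses $P$. Take $x_k=\gamma(t_k)\to x$ with $t_k\to\infty$. After a reflection and passage to a subsequence, all $x_k$ lie in $X^+$, the part of $X$ in the open right half-plane. We establish two facts.

(i) *There are $i\in I$ and $p\in X^+$ with $f_i(p)>f_i(x)$.* Otherwise $b$ would dominate $x_k$ for large $k$. It follows that $f_i>f_i(x)$ in the interior of the triangle $\Delta=\operatorname{conv}\{x,y,p\}\subset X$.

(ii) *There is $j\in I$ with $f_j<f_j(x)$ throughout $X^+$.* Otherwise choose, for every $j\in I$, a point $p_j\in X^+$ with $f_j(p_j)\ge f_j(x)$, with strict inequality whenever possible. For small $\delta>0$, the point $b'=(\delta,1)$ is interior to all the triangles $\operatorname{conv}\{x,y,p_j\}$. Each objective is then either larger at $b'$ than at $x$, or attains its maximum over $X^+$ at $b'$. The first alternative holds for the indices outside $I$. So $b'$ dominates $x_k$ for large $k$, which is impossible.

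We claim that $P$ contains an open right half-disc centred at $b$. If not, there are dominated points $w_l\in X^+$ with $w_l\to b$. Let $d_l$ be the unit vector from $w_l$ towards a point that dominates it, and put $\ell_l=\{w_l-td_l:t\ge0\}$. By concavity,
$$F\le F(w_l)\quad\text{on }\ell_l\cap X.\tag{4}$$
So $\ell_l$ misses $P$. By (ii) it also misses $[x,y]$.

We may assume that $d_l\to d$. If the first coordinate of $d$ were positive, $\ell_l$ would meet $[x,y]$ for large $l$. If it were negative, $b-td$ would be interior to $\Delta$ for small $t>0$, and (4) would contradict (i) in the limit. If $d=(0,-1)$, then $w_l-d_l/2\in\Delta$ for large $l$, because $\ell_l$ misses $[x,y]$. In that case (4) gives $F(0,3/2)\le F(b)$, which is false. Hence $d=(0,1)$.

For large $l$ we can therefore write $\ell_l=\{(\lambda_l(z),z):z\le z_l\}$. Here $z_l\to1$, the affine functions $\lambda_l$ tend to zero pointwise, and $\lambda_l(0)>0$. Put
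$$\Omega_l=\{(u,z):z<z_l,\ 0<u<\lambda_l(z)\}.$$
Choose a disc $B$ about $b$ and an index $k$ such that $\gamma([t_k,\infty))$ misses $B$. For large $l$, the boundary of $\Omega_l$ lies in $\ell\cup\ell_l\cup B$, and $x_k\notin\Omega_l$. So the path never enters $\Omega_l$ after time $t_k$. But $x_{k'}\in\Omega_l$ for large $k'$, since $\lambda_l(0)>0$. This proves the claim.

Take a point of the half-disc close to $b$ that is rational in the original coordinates. The open disc centred there and tangent to $\ell$ lies in $P$, while its point of tangency does not. Lemma 3 completes the proof. ∎

These criteria have no Borel counterpart in the remaining dimensions. Let $\mathcal F(m,n)\subset\mathcal M(m,n)$ be the set of problems for which $P$, or equivalently $E$, has the fixed point property.

**Theorem 3.** *The set $\mathcal F(m,n)$ is Borel if $m\le2$ or $n\le3$. It is $\mathbf\Pi^1_2$-complete if $m\ge3$ and $n\ge4$. For $(m,n)=(3,4)$, completeness holds already on a fixed box with three fixed objectives, two linear and one strictly concave quadratic.*

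The proof uses four more lemmas. The first supplies a large family of Pareto sets.

**Lemma 5.** *Let $D\subset\mathbb R^d$ be a compact box and let $\varphi:D\to[0,1]$ be upper semicontinuous. Then*
$$P_\varphi=\{(u,z)\in D\times[0,1]:z\ge\varphi(u)\}$$
*is the Pareto-optimal set of a problem on $D\times[0,1]$ with $d+2$ objectives, only one of which depends on $\varphi$.*

*Proof.* Translate $D$ into $[1,\infty)^d$ and put
$$\psi(u,z)=\sup_{p\in D,\ 0\le c\le1}\ \min_{v\in D}\Big(|v|^2+2\langle p,u-v\rangle+c\,(z-\varphi(v))\Big).\tag{5}$$
This is a supremum of affine functions with gradients $(2p,c)$. So $\psi$ is convex, Lipschitz, strictly increasing in each $u_i$, and nondecreasing in $z$.

Taking $p=u$ and $c=0$ gives $\psi\ge|u|^2$. Taking $v=u$ gives equality when $z\le\varphi(u)$. If $z>\varphi(u)$, then upper semicontinuity gives, for small $c>0$,
$$\psi(u,z)-|u|^2\ge\min_{v\in D}\big(|u-v|^2+c(z-\varphi(v))\big)>0.$$
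By convexity, $\psi(u,\cdot)$ is strictly increasing on $[\varphi(u),1]$.

Let $F(u,z)=\big(u_1,\dots,u_d,\ -\psi(u,z),\ -|u|^2-(z-1)^2\big)$. If $z<\varphi(u)$, then $(u,\varphi(u))$ dominates $(u,z)$. Suppose that $z\ge\varphi(u)$ and $F(u',z')\ge F(u,z)$. The first $d$ objectives give $u'\ge u$, and the last then gives $z'\ge z$. Finally, $\psi(u',z')\le\psi(u,z)$ forces $(u',z')=(u,z)$. ∎

For example, take $D=[0,1]$, $\varphi(0)=1$, and $\varphi(u)=\sin^2(1/u)$ for $u>0$. Then $P_\varphi$ is not closed, but its missing limit points lie on the line $u=0$. No open disc in $P_\varphi$ touches that line. By Theorem 2, this non-compact Pareto-optimal set has the fixed point property.

We now construct functions $\varphi$ of two variables. Below, $s,w$ are finite binary words, $a,b\in2^{\mathbb N}$, and $a|k$ is the initial segment of length $k$. Let $S$ be a set of pairs of nonempty words of equal length. Such sets $S$ form a Cantor space. For words of equal length put
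$$\theta(s,w)=2^{-\#\{l\,:\,(s|l,\,w|l)\in S\}},$$
and define $\theta(a,b)$ in the same way, with $2^{-\infty}=0$. Call $S$ *full* if for every $a$ there is $b$ with $\theta(a,b)=0$. The next lemma is a standard normal form.

**Lemma 6.** *The full sets form a $\mathbf\Pi^1_2$-complete set.*

*Proof.* Fullness is visibly $\mathbf\Pi^1_2$. Every analytic set is a projection of a closed set along the Baire space, which embeds in $2^{\mathbb N}$ as a $G_\delta$. So any $\mathbf\Pi^1_2$ set $A\subset2^{\mathbb N}$ can be written as
$$A=\Big\{c:\forall a\,\exists b\ (c,a,b)\in\bigcap_rG_r\Big\},$$
where the sets $(2^{\mathbb N})^3=G_0\supset G_1\supset\cdots$ are open.

Define the rank of a triple of words of length $l$ as the largest $r\le l$ such that its cylinder lies in $G_r$. Along a triple of sequences the ranks are nondecreasing, and they are unbounded exactly on $\bigcap_rG_r$. Put a pair $(s,w)$ of length $l$ into $S_c$ when $(c|l,s,w)$ has larger rank than its predecessor. The map $c\mapsto S_c$ is continuous, and $S_c$ is full exactly when $c\in A$. ∎

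The construction iterates two copies of Smale's horseshoe [15], which produces a continuum $Z_a$ of Knaster type for each $a$. Each horseshoe is surrounded by a wall with one gate. A path through the gates towards $Z_a$ will escape unless $\varphi$ has a zero on $Z_a$. The folding will prevent a path from escaping by crossing the walls instead.

(a) *Horseshoes.* Let $R=[-1,2]\times[0,1]$. For $u\in R$ and $t\in[0,1]$ put
$$\tau(u)=\min(1,\max(0,u_1)),\qquad T(t)=\max(0,\ 1-3t,\ 3t-2).$$
With $c_0=0.1$ and $c_1=0.6$, define two disjoint polygonal discs in the interior of $R$:
$$R_i=\Big([-\tfrac12,\tfrac32]\times\big([c_i,c_i+0.1]\cup[c_i+0.2,c_i+0.3]\big)\Big)\cup\Big([-\tfrac12,-\tfrac14]\times[c_i,c_i+0.3]\Big).$$
The lines $u_1=0,\frac13,\frac23,1$ cut $R$ into five pieces. The lines $u_1=0,1$ cut $R_i$ into five pieces: lower end, lower bar, bend, upper bar, upper end. Fix a homeomorphism $h_i:R\to R_i$ that matches the pieces in this order. On the second and fourth pieces let it be
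$$u\mapsto(1-3u_1,\ c_i+0.1u_2)\quad\text{and}\quad u\mapsto(3u_1-2,\ c_i+0.3-0.1u_2).$$
Then $\tau\circ h_i=T\circ\tau$.

For $s=s_1\dots s_k$ put $h_s=h_{s_1}\circ\dots\circ h_{s_k}$, $R_s=h_s(R)$ and $\tau_s=\tau\circ h_s^{-1}$. For the empty word, $h_s$ is the identity. The discs $R_{s0},R_{s1}$ are disjoint and interior to $R_s$, and
$$\tau_s=T\circ\tau_{si}\quad\text{on }R_{si}.\tag{6}$$
Put $Z_a=\bigcap_kR_{a|k}$. The union $Z$ of all the $Z_a$ is compact.

(b) *Labels and heights.* For $u\in R_s$, let $w_s(u)$ be the word of length $|s|$ whose $l$th digit is $0$ if $\tau_{s|l}(u)<1/2$, and $1$ otherwise. We have $T=0$ on $[\frac13,\frac23]$ and $T(0)=T(1)=1$. So (6) shows that $w_s$ is locally constant on $R_s\cap\{0<\tau<1\}$. Hence
$$\Phi_s(u)=\min\big(1,\ \theta(s,w_s(u))+|2\tau(u)-1|\big)$$
is continuous on $R_s$. Moreover $\Phi_{si}\le\Phi_s$ on $R_{si}$.

Each point of $(0,1)$ has exactly two preimages under $T$, one in $(0,\frac13)$ and one in $(\frac23,1)$. Therefore, for each $w$ of length $|s|$, the set
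$$\Sigma(s,w)=\{u\in R_s:\tau(u)=\tfrac12,\ w_s(u)=w\}$$
is a fibre of $\tau_s$ over a point of $(0,1)$. In particular it is nonempty and compact.

(c) *Walls and gates.* Let $p=(-1,\frac12)$, so that $\tau(p)=0$. Choose an arc $\alpha_i$ from $p$ to $h_i(p)$ whose other points lie in $\operatorname{int}R\setminus(R_0\cup R_1)$. By Tietze's theorem there is a continuous $\chi:R\to[0,1]$ such that, for $i,j\in\{0,1\}$,
$$\chi=\min(1,9\tau_i)\ \text{ on }\partial R_i,\qquad \chi=0\ \text{ on }\partial R\cup R_{ij}\cup\alpha_i\cup h_i(\alpha_j).$$
The two prescriptions overlap only at the points $h_i(p)$, where they agree. Put $\chi_s=\chi\circ h_s^{-1}$ on $R_s$, and extend $\chi_s\Phi_s$ by zero to a continuous function on $R$.

(d) *The function.* Define $\varphi=\varphi_S:R\to[0,1]$ by
$$\varphi=\max_s\chi_s\Phi_s\ \text{ on }R\setminus Z,\qquad \varphi=\inf_k\Phi_{a|k}\ \text{ on }Z_a.$$

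**Lemma 7.** *The function $\varphi_S$ is continuous at each point of $R\setminus Z$ and vanishes on all the arcs $h_s(\alpha_i)$. The map $(S,u)\mapsto\varphi_S(u)$ is upper semicontinuous.*

*Proof.* Each $\Phi_s$ depends on finitely many coordinates of $S$, so it is continuous in $(S,u)$. Outside $Z$ the maximum is locally finite, which gives joint continuity there. The arcs miss $Z$, and every $\chi_s\Phi_s$ vanishes on them by (c).

If $u\in Z_a$, then $R_{a|(k+1)}$ is a neighbourhood of $u$. On it, $\chi_s\Phi_s=0$ unless $s$ extends $a|k$, and so $\varphi\le\Phi_{a|k}$. Letting $k\to\infty$ gives joint upper semicontinuity. ∎

**Lemma 8.** *For $\varphi=\varphi_S$, the set $P_\varphi$ contains no escaping path if and only if $S$ is full.*

*Proof.* Suppose that, for some $a$, we have $\theta(a,b)>0$ for all $b$. Then $\varphi>0$ on $Z_a$. Let $u(t)$ run through the arcs $h_{a|k}(\alpha_{a_{k+1}})$, $k=0,1,\dots$, in order. The path $(u(t),0)$ lies in $P_\varphi$, and its limit set lies in $Z_a\times\{0\}$. So it is escaping.

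Now let $S$ be full, and suppose that $(u(t),z(t))$ is an escaping path in $P_\varphi$. Since $\varphi(u(t))\le z(t)$,
$$t_l\to\infty,\quad u(t_l)\to u\quad\Longrightarrow\quad\limsup_l\varphi(u(t_l))<\varphi(u).\tag{7}$$
So the limit set $L$ of $u(t)$ contains no zero of $\varphi$ and no point of continuity of $\varphi$. Being connected, it lies in a single $Z_a$. Write $R^k,\tau^k,w^k,\Phi^k$ for the objects indexed by $a|k$.

*Step 1: cutting the horseshoes.* Choose $b$ with $\theta(a,b)=0$. The compact sets $\Sigma(a|k,b|k)$ decrease, and $\varphi=0$ on their intersection. Hence one of them, say $\Sigma=(\tau^j)^{-1}(c)$ with $0<c<1$, misses $L$. After discarding an initial part of the path, we may assume that $u(t)\notin\Sigma$ for all $t$.

For $k\ge j$, the set $T^{-(k-j)}(c)$ is a nonempty finite subset of $(0,1)$. Let $I_k$ be the component of its complement in $[0,1]$ that contains $\tau^k(L)$, and put $Q_k=(\tau^k)^{-1}(I_k)$. By (6), $T(I_{k+1})\subset I_k$, so the sets $Q_k$ decrease. Moreover
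$$L\subset\operatorname{int}Q_k,\qquad \partial Q_k\setminus\Sigma\subset Q_k\cap\partial R^k.\tag{8}$$

*Step 2: the pieces avoid the folds and, infinitely often, the gates.* No $I_k$ contains both $0$ and $1$. If $1\notin I_k$, then no later interval contains $0$ or $1$, because $T(0)=T(1)=1$. So $0\in I_k$ for at most one $k$. Fix $j'\ge j$ with $0\notin I_k$ for all $k\ge j'$. Since $T=0$ on $[\frac13,\frac23]$,
$$I_k\subset[0,\tfrac13)\quad\text{or}\quad I_k\subset(\tfrac23,1]\qquad(k>j').\tag{9}$$
If $k>j'$ and $I_{k+1}$ meets $[0,\frac19)$, then $I_k$ meets $(\frac23,1]$ and so lies in it. Therefore
$$I_k\subset[\tfrac19,1]\quad\text{for infinitely many }k.\tag{10}$$

*Step 3: a uniform estimate.* Each $u\in L$ has a neighbourhood $O$ such that
$$\Phi^k(u')\ge\varphi(u)-2|u'-u|\qquad(k\ge j',\ u'\in O\cap Q_k).\tag{11}$$
If $\tau(u)\in\{0,1\}$, this follows from $\Phi^k\ge|2\tau-1|$. Otherwise choose $O$ so that $w^{j'}$ is constant on $O\cap R^{j'}$. By (9), all later digits of $w^k$ are constant on $Q_k$. So $w^k(u')=w^k(u)$, and $\Phi^k(u')\ge\Phi^k(u)-2|u'-u|$. Since $\Phi^k(u)\ge\varphi(u)$, this gives (11).

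*Step 4: the contradiction.* Suppose first that $u(t)\in\bigcap_kQ_k$ for all large $t$. This intersection lies in $Z_a$, where $\Phi^k\to\varphi$. Letting $k\to\infty$ in (11) contradicts (7).

Otherwise, by (10), there are $t_l\to\infty$ and $k_l>j'$ with $u(t_l)\notin Q_{k_l}$ and $I_{k_l}\subset[\frac19,1]$. By (8), at some time after $t_l$ the path reaches a point $u'_l\in Q_{k_l}\cap\partial R^{k_l}$. This point is outside $Z$, and $\chi_{a|(k_l-1)}(u'_l)=1$. Hence
$$\varphi(u'_l)\ge\Phi^{k_l-1}(u'_l)\ge\Phi^{k_l}(u'_l).$$
Along a subsequence, $u'_l\to u\in L$. By (11), $\liminf\varphi(u'_l)\ge\varphi(u)$, which again contradicts (7). ∎

*Proof of Theorem 3.* Repeating an objective, or replacing $X$ by $X\times\{0\}$, is a continuous operation on problems and does not change the topology of $P$. It therefore suffices to prove the Borel assertion for $n=3$ and for $m=2$, membership in $\mathbf\Pi^1_2$ in general, and hardness for $(m,n)=(3,4)$.

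Let $n=3$. For rationals $\alpha<\beta$ and $q$, put $C_q=\{\xi\in[\alpha,\beta]:v_k(\xi)\ge q\}$. Condition (1) fails for $v_k$ exactly when there are rationals $\alpha<\beta$ and $q<q'$ with $C_{q'}\neq\emptyset$ and
$$\min C_q=\min C_{q'}>\alpha\quad\text{or}\quad\max C_q=\max C_{q'}<\beta.$$
The value $v_k(\xi)$ is upper semicontinuous jointly in the problem and in $\xi$. So these minima and maxima, taken as $+\infty$ and $-\infty$ for an empty set, are semicontinuous functions of the problem. By Theorem 1, $\mathcal F(m,3)$ is Borel.

Let $m=2$. By Theorem 2 and (2), the fixed point property fails exactly when, for some $q\in\mathbb Q^2$, the sequence $\operatorname{dist}(q,D_l)$ is eventually constant and positive. Each term is a lower semicontinuous function of the problem. So $\mathcal F(2,n)$ is Borel.

In general, Lemma 3 says that a problem lies in $\mathcal F(m,n)$ exactly when every continuous $\gamma:[0,\infty)\to\mathbb R^m$ either takes a value outside $P$ or has a cluster point in $P$ as $t\to\infty$. By (2), this is a $\mathbf\Pi^1_2$ condition.

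Finally, assign to $S$ the problem in $\mathcal M(3,4)$ that Lemma 5 constructs from $\varphi_S$. By Lemma 7 and (5), each value $\psi(u,z)$ is lower semicontinuous in $S$. Evaluations generate the Borel sets of the space of continuous functions on the box, so the assignment is Borel. By Lemmas 3, 5 and 8, the problem belongs to $\mathcal F(3,4)$ exactly when $S$ is full. Lemma 6 now gives completeness. ∎
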